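# When does the starting value matter in the callback homogeneity test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ratio test of Wang, Yu, Wang and Li compares two distributions under nonignorable nonresponse. It is computed by running an EM algorithm on a non-concave likelihood, and we ask whether the computed number is the intended statistic. We assume bounded outcomes and correctly specified models. For one sample, two contact attempts and a scalar response basis, we prove that in large samples the likelihood has a single stationary point. EM reaches it from every starting value, at a geometric rate that does not depend on the sample size. This fails for two samples. We construct a null configuration in which the exact statistic is asymptotically chi-square, while the statistic computed from the published starting value grows linearly with the sample size. Finally, for a scalar response basis and any number of attempts, a starting value built from separate one-sample fits recovers the exact statistic in large samples under the null, up to a multiple of the stopping threshold.

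**Keywords:** Callback data; Density ratio model; EM algorithm; Empirical likelihood; Global convergence

## 1. Introduction

Callback data record the attempt at which each sampled unit responded. Under the logistic model of Alho [1], they identify the outcome distribution even when response depends on the outcome. Estimation in this model has been studied in [2–5], and Miao et al. [6] proved identification without a parametric form for the dependence. Wang et al. [7] combined Alho's model with the density ratio model (DRM) to test whether two populations have the same distribution. Their empirical likelihood ratio (ELR) statistic $R_N$ has a chi-square null limit.

That theorem concerns global maximisers, whereas the reported statistic comes from two runs of an expectation–maximisation (EM) algorithm [8]. The guarantee proved for the algorithm, in [5] for one sample and in [7] for two, is that the likelihood never decreases. On numerical evidence, [7] also reports that the starting value makes little difference. It is natural to ask when this is true, and whether the level of the test depends on it.

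General EM theory gives convergence to stationary points [9], or geometric convergence from a good start [10]. Global results rely on special structure. They are known for certain two-component Gaussian mixtures [11,12] and fail with three components [13]. Liang and Chen [14] study the consistency of global maximisers of empirical likelihoods defined by estimating equations. We know of no global convergence result, or counterexample, for a callback likelihood. Identification does not settle the matter, because it excludes only stationary points that fit the data exactly.

We obtain three results for bounded outcomes and correctly specified models. First, with two attempts and a scalar response basis, the one-sample algorithm converges globally and geometrically in large samples. Second, in the same setting, the two-sample procedure of [7] can reject a true null with probability tending to one. Third, the one-sample theorem supplies a starting value that removes this failure, for a scalar response basis and any number of attempts.

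Section 2 gives the setup and the first two results. Section 3 presents the new starting value, and Section 4 concludes. Proofs are in the Appendix.

## 2. Problem Setup and Main Results

### 2.1. Problem setup

Sample $i\in\{0,1\}$ consists of $N_i$ independent units with outcome distribution $F_i$, and $N=N_0+N_1$. A unit has $D=k$ if it responds at attempt $k\le m$, where $m\ge2$. Otherwise $D=m+1$ and its outcome is missing. The models are
$$
\pi_{ik}(y)=\Pr(D=k\mid D\ge k,Y=y)=\operatorname{expit}\{\alpha_{ik}+\beta_i r(y)\},\qquad F_i=g_iF_0,
$$
where $g_0=1$, $g_1=\exp(\theta^\top Q)$ and $Q=(1,q^\top)^\top$. The null hypothesis is $H_0:\theta=0$. Put
$$
\varphi_i=(\alpha_{i1},\dots,\alpha_{im},\beta_i),\qquad \rho_{ik}=\pi_{ik}\prod_{l<k}(1-\pi_{il}),\qquad S_i=\prod_{k\le m}(1-\pi_{ik}).
$$
A star denotes a true value.

**Condition 1.** Both models hold, and $N_i/N\to\lambda_i^*\in(0,1)$. Outcomes lie in a compact set $\mathcal Y$, on which $r$ and $q$ are continuous. The function $r$ is scalar and not $F_0^*$-almost surely constant. The components of $Q$ are linearly independent under $F_0^*$.

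Let $\mu_{ik}$ put mass $1/N$ on each unit of sample $i$ that responds at attempt $k$. Write $\mu_{i\cdot}=\sum_k\mu_{ik}$, $\mu=\sum_i\mu_{i\cdot}$ and $\lambda_i=N_i/N$. Let $Nb_i$ be the number of nonrespondents in sample $i$.

Empirical likelihood takes $F_0=h\mu$, with $h>0$ and with each $F_i$ of mass one. For $\psi=(\theta,\varphi,F_0)$, the log-likelihood of [7] is $\ell=NL$ up to an additive constant, where
$$
L(\psi)=\int\log h\,d\mu+\sum_i\Big\{\int\log g_i\,d\mu_{i\cdot}+\sum_k\int\log\rho_{ik}\,d\mu_{ik}+b_i\log\int S_i\,dF_i\Big\}.
$$

One EM step $\psi\mapsto\psi'$ is as follows. The E-step imputes the nonrespondents by the measures
$$
\nu_i=\lambda_i\kappa_iS_iF_i,\qquad \kappa_i=\frac{b_i}{\lambda_i\int S_i\,dF_i}. \tag{1}
$$
The M-step takes $\varphi_i'$ to maximise the concave logistic log-likelihood
$$
\Gamma_i=\sum_k\int\log\rho_{ik}\,d\mu_{ik}+\int\log S_i\,d\nu_i,
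$$
with $\nu_i$ held fixed. It also fits the DRM to the completed samples. This is another logistic regression, and its solution satisfies
$$
\sum_i\lambda_iF_i'=\mu+\sum_i\nu_i,\qquad \lambda_1\int Q\,dF_1'=\int Q\,d(\mu_{1\cdot}+\nu_1). \tag{2}
$$

We call this the *unrestricted* problem. The *restricted* problem fixes $\theta=0$ and omits the second equation in (2). The *one-sample* problem [2,5] keeps only $i=0$.

An *iterate* is the output of an EM step, and $\hat\psi$ denotes a global maximiser in the problem under discussion. The statistic $R_N$ is twice the difference between the unrestricted and restricted maxima of $\ell$. In [7], runs begin at the *default start* ($\theta=0$, $\varphi=0$, $h$ constant) and stop when $\ell$ increases by less than a threshold $\epsilon$.

### 2.2. Global convergence for one sample

**Theorem 1.** *Consider the one-sample problem with $m=2$, under the parts of Condition 1 that concern it. There is a constant $C>1$ such that, almost surely for all large $N$, the maximiser $\hat\psi$ is unique and, for every starting value and every $t\ge1$,*
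$$
\ell(\hat\psi)-\ell(\psi^{(t)})\le C\{\ell(\psi^{(t+1)})-\ell(\psi^{(t)})\}. \tag{3}
$$
*Moreover, $\psi^{(t)}\to\hat\psi$ and $\ell(\hat\psi)-\ell(\psi^{(t)})\le CN(1-1/C)^{t-1}$.*

Three consequences are worth noting. First, every stationary point is a fixed point of EM, so $\hat\psi$ is the only stationary point. No bound on the parameters is imposed. Second, accuracy $\epsilon$ takes $O\{\log(N/\epsilon)\}$ iterations, although the number of parameters grows with $N$. Third, (3) is a global inequality of Polyak–Łojasiewicz type [15], and it justifies the stopping rule. Applied from the second iteration onwards, the rule returns a value within $C\epsilon$ of the maximum.

The main step of the proof is Lemma 1, which shows that the population fixed-point equations have one solution. It counts sign changes in the manner of Chebyshev systems [16], and so needs no assumption on the shape of the outcome distribution.

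### 2.3. Failure for two samples

**Theorem 2.** *Let $m=2$, $r(y)=q(y)=y$ and $N_0=N_1$. There are a three-point distribution $F_0^*=F_1^*$ and response parameters satisfying Condition 1 with the following properties.*

*(a) The exact statistic satisfies $R_N\to\chi_1^2$ in distribution.*

*(b) For any fixed $\epsilon>0$, the statistic $R_N^{\rm def}$ computed from the default start satisfies $\liminf R_N^{\rm def}/N>0$ almost surely.*

The type I error of the computed test therefore tends to one. In the example, about one sixth of each population has a large outcome and rarely responds. The restricted run gives this group too little mass, and it cannot escape because the likelihood falls before it rises. The unrestricted run explains the remaining lack of fit as a difference between the populations.

The example is deliberately extreme, and it implies nothing about the particular survey analysed in [7]. It shows that a correct model and a large sample are not enough to validate the default start.

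The next result shows that the unrestricted algorithm can also be trapped, and that Theorem 1 needs a scalar $r$.

**Proposition 1.** *In each setting below there are a correctly specified model with finitely supported outcomes and a starting value such that, almost surely for large $N$, all iterates stay at least a fixed distance from the true parameter:*

*(a) the unrestricted problem with $m=2$, $r(y)=q(y)=y$ and $H_0$ true;*

*(b) the one-sample problem with $m=2$ and a suitable two-dimensional $r$.*

## 3. Computational Algorithm

Theorem 1 suggests imputing each sample separately before coupling the two. This works for every $m$, because the units with $D\ge m-1$ themselves follow a two-attempt model.

Given $\vartheta=(\theta,\varphi)$, define $\psi[\vartheta]$ by taking
$$
h\propto\Big\{\sum_i\lambda_ig_i(1-S_i)\Big\}^{-1},
$$
normalising $F_0$, and resetting the intercept of $\theta$ so that $F_1$ has mass one.

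> **Algorithm 1.** Fix $\epsilon\in(0,1]$. In each run, apply the stopping rule from the second iteration onwards.
>
> 1. For each $i$, run the one-sample algorithm on the units with $D\ge m-1$, from any start. Let $\check\nu_i$ be the fitted distribution of the nonrespondents, scaled to mass $b_i$.
> 2. Perform one unrestricted M-step with $\check\nu_0,\check\nu_1$, obtaining $(\check\theta,\check\varphi)$.
> 3. Run the unrestricted algorithm from $\psi[\check\theta,\check\varphi]$ and the restricted algorithm from $\psi[0,\check\varphi]$.
> 4. Return $R_N^\dagger$, twice the difference between the two final values of $\ell$.

**Theorem 3.** *Let $m\ge2$ and assume Condition 1. There is a constant $C$ such that, almost surely for all large $N$, the unrestricted run in Step 3 satisfies (3), and $R_N^\dagger\ge R_N-2C\epsilon$. Under $H_0$, the restricted run also satisfies (3), the algorithm uses $O\{\log(N/\epsilon)\}$ iterations, and*
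$$
|R_N^\dagger-R_N|\le2C\epsilon .
$$

With $\epsilon=\epsilon_N\to0$, the computed statistic thus inherits the chi-square limit of [7] whenever that limit holds for $R_N$. Under fixed DRM alternatives it is at least $R_N-o(1)$. Every step uses only the weighted logistic regressions that the original algorithm already needs.

## 4. Concluding Remarks

With bounded outcomes, two attempts and a scalar response basis, the one-sample callback likelihood has no spurious stationary points in large samples. Coupling two such likelihoods can create traps and invalidate the computed homogeneity test. Fitting the samples separately first restores validity.

Two extensions of Theorem 1 remain open. One is to $m\ge3$, which Algorithm 1 does not need. The other is to unbounded $r(Y)$, where imputed mass could drift into the tail as $N$ grows. Our constants come partly from compactness, so they do not give an explicit minimum sample size.

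## Appendix. Technical Details

Almost surely, $\mu_{ik}\to\lambda_i^*\rho_{ik}^*F_i^*$ weakly. Sections A.2 and A.3 use only this convergence, so they apply to any convergent sequence of finitely supported data measures. Their constants depend only on the limit, and $C$ may change from line to line.

### A.1. The population fixed point

In this subsection $m=2$ and we drop the sample index.

**Lemma 1.** *Let $\mu_k=\rho_k^*F^*$ for $k=1,2$. Suppose that $\varphi$, $\kappa>0$ and a measure $\nu$ on $\mathcal Y$ of mass $\int S^*dF^*$ satisfy*
$$
\nu=\kappa S(\mu_1+\mu_2+\nu),\qquad \nabla\Gamma(\varphi)=0 .
$$
*Then $\varphi=\varphi^*$, $\kappa=1$ and $\nu=S^*F^*$.*

*Proof.* Regard all functions as functions of $x=r(y)\in\mathbb R$. Replacing $x$ by $-x$ if necessary, assume $\beta\ge0$. Put
$$
u=e^{\alpha_2+\beta x},\qquad c=e^{\alpha_1-\alpha_2},\qquad T=1/S=(1+u)(1+cu),
$$
and define $u^*,c^*,T^*$ likewise. Let
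$$
\delta=1-\kappa,\quad B=c^*\frac{1+u^*}{1+u},\quad \Delta=B-c,\quad W=1+B+2uB,\quad A=\Big(1-\frac u{u^*}\Big)(1+c+cu).
$$

We have $\mu_1=B(1+u)\mu_2$. Define the positive measure $\omega=\nu/[\kappa\{1+B(1+u)\}]$. The first hypothesis gives $\mu_2=(T-\kappa)\omega$, so $x$ is not $\omega$-almost surely constant. Substitution yields
$$
\begin{aligned}
\mu_2-\pi_2(\mu_2+\nu)&=E\,\omega,& E&=\delta(1+uB)-u\Delta,\\
\mu_1-\pi_1(\mu_1+\mu_2+\nu)&=(G-E)\,\omega,& G&=u^2\Delta+\delta W,\\
\nu-S^*F^*=\frac{\kappa T^*-T}{u^*}\,\omega&=(H-E)\,\omega,& H&=A+\Delta-\delta(B+1/u^*).
\end{aligned}
$$
All integrals in the rest of the proof are with respect to $\omega$. The three score equations and the mass of $\nu$ give
$$
\int E=\int G=\int xG=\int H=0. \tag{4}
$$
In particular,
$$
\int u\Delta=\delta\int(1+uB),\qquad \int u^2\Delta=-\delta\int W. \tag{5}
$$

We next record the shape of $B$. Its derivative has the sign of
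$$
(\beta^*-\beta)+\beta^*/u-\beta/u^* .
$$
If $\beta=0$, $\beta^*\le0$ or $\beta^*=\beta$, then $B$ is constant or strictly monotone. Otherwise let $\sigma=\operatorname{sign}(\beta^*-\beta)$. By Descartes' rule for exponential sums, $\sigma B$ first decreases strictly from its limit $\sigma c^*$ at $-\infty$. It then increases strictly, passing $\sigma c^*$ at the point where $u=u^*$.

*Case 1: $\delta=0$.* By (5), this includes the case $\beta=0$. Here $u^2\Delta$ is orthogonal to $1$, $x$ and $1/u$. The function $\Delta$ changes sign at most twice, and at most once if $\beta=0$.

Choose $\chi$ in the span of $1,x,1/u$ that vanishes only at these sign changes and satisfies $\chi\Delta\ge0$. Up to sign, it is a constant, an affine function, or the strictly convex function $1/u$ minus a secant. Then $\int\chi u^2\Delta=0$ forces $\Delta=0$ almost everywhere.

Where $\Delta=0$, the function $A$ has the sign of $c-c^*$. Since $\int H=0$, we get $c=c^*$, and then $u=u^*$ almost everywhere. Hence $\varphi=\varphi^*$, and the first hypothesis gives $\nu=S^*F^*$.

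It remains to exclude $\delta\neq0$. In that case $\beta>0$, and we put $\tau=\operatorname{sign}\delta$. By (5), $\tau\Delta$ takes both signs, and
$$
\tau\int u\{u-u(z)\}\Delta<0\quad\text{for every } z.
$$
So $\tau\Delta$ is positive at some point and negative at a point further right. This leaves two possibilities.

*Case 2: $\tau B$ is strictly decreasing, or strictly increasing and then strictly decreasing.* Let $x_2$ be the largest zero of $\Delta$. Let $x_1$ be its other zero if there is one, and otherwise any point to the left of both $x_2$ and $r(\mathcal Y)$.

On $(x_2,\infty)$, the ratio $u^2|\Delta|/W$ increases from $0$ to $\infty$. Indeed, for $\tau=1$, $|\Delta|$ increases and $W/u^2$ decreases to zero. For $\tau=-1$, the same is true of $|\Delta|/B$ and $W/(Bu^2)$. Hence there is $x_3>x_2$ such that $\tau G\ge0$ on $[x_1,x_3]$ and $\tau G\le0$ beyond $x_3$.

Let $l$ be the affine function that equals $1/u$ at $x_1$ and $x_3$. Then $\chi=1/u-l$ is nonpositive on $[x_1,x_3]$ and positive elsewhere. We have the two identities
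$$
E+lG=\delta(1+uB+W/u)-\chi G=\delta(1+uB+lW)-\chi u^2\Delta .
$$
For $x\ge x_1$, the first gives $\tau(E+lG)>0$. If $x_1$ is a zero of $\Delta$, then $l>0$ and $\tau\Delta<0$ for $x<x_1$, so the second gives the same inequality there. Thus $\int(E+lG)\ne0$, contradicting (4).

*Case 3: $\beta^*>0$, $\beta^*\ne\beta$ and $\tau=\sigma$.* Now $\tau(c^*-c)>0$, and $\tau\Delta$ is negative exactly between two zeros $x_1<x_2$. Write
$$
A=\gamma(B-c^*),\qquad \gamma=\frac{(1+u)(1+c+cu)}{c^*u^*},\qquad \Lambda=\frac{1+\gamma}{u^2}.
$$
The function $\Lambda$ is positive and decreasing. We claim that
$$
\tau(A+\Delta)\le\Lambda(x_2)\,u^2\,\tau\Delta\quad\text{for all }x. \tag{6}
$$

Since $\tau(B-c^*)<\tau\Delta$, the left side is at most $\Lambda u^2\tau\Delta$. This proves (6) on $[x_1,x_2]$, where $\tau\Delta\le0$, and on $[x_2,\infty)$, where $\tau\Delta\ge0$.

At $x_1$, the ratio $c^*/c=(1+u)/(1+u^*)$ lies between $1$ and $u/u^*$. Also, $\tau(u/u^*-1)$ is decreasing in $x$. For $x\le x_1$ it follows that
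$$
-\tau A\ge c\,\tau(u/u^*-1)\ge\tau(c^*-c)\ge\tau\Delta\ge0,
$$
which completes the proof of (6).

By (5) and (6), $\tau\int(A+\Delta)<0$. But $\int H=0$ gives $\tau\int(A+\Delta)=|\delta|\int(B+1/u^*)>0$, a contradiction. ∎

### A.2. Consistency and a local inequality

This subsection covers the one-sample problem, the unrestricted problem, and the restricted problem under $H_0$, for any $m\ge2$. Coordinates absent from a problem are omitted. Let $L^*$ be the population value of $L$ at the truth. Put $\xi(\psi)=(\vartheta,\kappa)$, with $\kappa$ from (1), and $\xi^*=(\vartheta^*,\mathbf 1)$.

**Lemma 2.** *(a) For large $N$, the M-step is well defined, $L$ attains its maximum, and the $\varphi$-components of all iterates lie in a fixed compact set. In the one-sample problem, $L$ is uniformly bounded over the iterates.*

*(b) If $\vartheta_N\to\vartheta^*$, then $L(\psi[\vartheta_N])\to L^*$.*

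*(c) If $\liminf L(\psi_N)\ge L^*$, then $\xi(\psi_N)\to\xi^*$ and $F_{0,N}\to F_0^*$ weakly.*

*Proof.* (a) Both $\Gamma_i$ and the response terms of sample $i$ in $L$ are at most
$$
\sum_k\int\log\rho_{ik}\,d\mu_{ik}+b_i\max_{\mathcal Y}\log S_i .
$$
This nonpositive bound is coercive, meaning that it tends to $-\infty$ as $\|\varphi_i\|\to\infty$, uniformly for large $N$. To see this, first consider the terms
$$
\int\log\pi_{i1}\,d\mu_{i1}+\int\log(1-\pi_{i1})\,d\mu_{i2}.
$$
They are concave in $(\alpha_{i1},\beta_i)$ and converge to a coercive concave function, so they are eventually uniformly coercive. Once $\beta_i$ is bounded, the respondents at attempt $k$ bound $\alpha_{ik}$ below, and the nonrespondents bound it above. Since $\Gamma_i(\varphi_i')\ge\Gamma_i(0)\ge-m\log2$, the claim about $\varphi$ follows.

Put $\bar g=\sum_i\lambda_ig_i$. Jensen's inequality gives $\int\log(\bar gh)\,d\mu\le1$. The remaining terms of $L$ are therefore at most
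$$
1+\sum_i\int\log(g_i/\bar g)\,d\mu_{i\cdot}.
$$
Up to a constant, this is a logistic log-likelihood in $\theta$. It is bounded above and eventually uniformly coercive, and it remains coercive when imputed data are added. Hence the M-step is well defined and $L$ has compact superlevel sets. One-sample iterates have $h\ge1$, which bounds $L$ below.

(b) The limit of $\mu$ is $\mu^*=\sum_i\lambda_i^*g_i^*(1-S_i^*)F_0^*$. The function $h$ in $\psi[\vartheta_N]$ therefore converges uniformly to $dF_0^*/d\mu^*$, and the intercept adjustment tends to zero.

(c) By the bounds in (a), every subsequence has a further subsequence along which $\vartheta_N$ converges and $F_{0,N}$ converges weakly. For continuous $f$,
$$
\int\log h\,d\mu\le\int e^f\,dF_0-\int(f+1)\,d\mu .
$$
Pass to the limit and minimise over $f$, using the variational formula for relative entropy. This gives
$$
\limsup L(\psi_N)\le L^*-\sum_i\lambda_i^*\,\mathrm{KL}(P_i^*\|P_i),
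$$
where $P_i$ is the observed-data law of sample $i$ at the limit point. Thus $P_i=P_i^*$.

Apply Lemma 1 to the first two attempts, with $\kappa=1$ and $\nu=(1-\pi_{i1})(1-\pi_{i2})F_i$. It shows that $F_i,\beta_i,\alpha_{i1},\alpha_{i2}$ take their true values. The probabilities $\Pr(D=k)$ then determine the other intercepts, and $F_0,F_1$ determine $\theta$. Finally, (1) gives $\kappa_i\to1$. ∎

Write $\mathcal I(\psi)=L(\psi')-L(\psi)$ for the gain in one step. Jensen's inequality gives the usual EM bound
$$
\mathcal I\ge\sum_i\int\log\frac{dF_i'}{dF_i}\,d(\mu_{i\cdot}+\nu_i)+\sum_i\{\Gamma_i(\varphi_i')-\Gamma_i(\varphi_i)\}.
$$
By (2), the first sum equals $\sum_i\lambda_i\mathrm{KL}(F_i'\|F_i)$. Each $\Gamma_i$ has a bounded Hessian, so comparison with a gradient step yields
$$
\sum_i\mathrm{KL}(F_i'\|F_i)+\sum_i\|\nabla\Gamma_i(\varphi_i)\|^2\le C\,\mathcal I(\psi). \tag{7}
$$

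**Lemma 3.** *There is a ball $\mathcal B$ about $\xi^*$ such that, for large $N$, the maximiser $\hat\psi$ is unique and every iterate with $\xi(\psi)\in\mathcal B$ satisfies $L(\hat\psi)-L(\psi)\le C\,\mathcal I(\psi)$.*

*Proof.* We use a Lagrangian dual, as is usual in empirical likelihood. Put $w=\sum_i\lambda_ig_i(1-\kappa_iS_i)$, which is bounded away from zero near $\xi^*$, and define
$$
\mathcal L(\xi)=\sum_{i,k}\int\log\frac{g_i\rho_{ik}}{w}\,d\mu_{ik}-\sum_ib_i\log\kappa_i .
$$

*Step 1: the limiting Hessian at $\xi^*$ is nonsingular.* Write it as
$$
\begin{pmatrix}-J&P^\top\\P&V\end{pmatrix}.
$$
Since $w$ is affine in $\kappa$, the block $V$ is positive definite. At $\kappa=\mathbf 1$, the function $\mathcal L$ is, up to a constant, the conditional log-likelihood of $(i,k)$ given a respondent's outcome. So $J$ is its information matrix.

A null vector $(\dot\vartheta,\dot\kappa)$ satisfies $\dot\vartheta^\top J\dot\vartheta+\dot\kappa^\top V\dot\kappa=0$. Hence $\dot\kappa=0$, $J\dot\vartheta=0$ and $P\dot\vartheta=0$. Let $\partial$ denote differentiation along $\dot\vartheta$, and put $v_i=\dot\alpha_{im}+\dot\beta_ir$.

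From $J\dot\vartheta=0$ we get $\partial\log(g_i\rho_{ik}/w)=0$ almost everywhere, for all $i$ and $k$. Taking the difference between attempts $m-1$ and $m$ gives
$$
\dot\alpha_{i,m-1}-\dot\alpha_{im}+\pi_{im}v_i=0,
$$
so $v_i$ has constant sign. From $P\dot\vartheta=0$ we get
$$
0=\int S_i\,\partial\log(g_iS_i/w)\,dF_i^*=\int S_i\,\partial\log(S_i/\rho_{im})\,dF_i^*=-\int S_iv_i\,dF_i^* .
$$
Thus $v_i=0$, so $\dot\alpha_{im}=\dot\beta_i=0$. Differences between the other adjacent attempts give $\dot\varphi_i=0$. The difference between samples gives $\dot\theta^\top Q=0$, so $\dot\theta=0$.

The derivatives of $\mathcal L$ converge uniformly near $\xi^*$. On a small ball $\mathcal B$ and for large $N$, its Hessian is therefore bounded and
$$
\|\xi_1-\xi_2\|\le C\|\nabla\mathcal L(\xi_1)-\nabla\mathcal L(\xi_2)\|. \tag{8}
$$

*Step 2: the gain controls the dual gradient.* Let $\psi$ be an iterate with $\xi=\xi(\psi)\in\mathcal B$. Put $z=wh$ and $\bar F=\sum_i\lambda_iF_i$. Equations (1) and (2) give $\bar F'-\bar F=(1-z)\mu$, so $\int(z-1)\,d\mu=0$.

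As $\psi$ is an iterate, $\bar F\ge\mu$. The densities of $\bar F$ and $\bar F'$ with respect to $\mu$ are therefore at most $Cz$. Relative entropy is convex and dominates squared Hellinger distance, so (7) implies
$$
\int\frac{(z-1)^2}{z}\,d\mu\le C\,\mathcal I. \tag{9}
$$
By Cauchy–Schwarz, $\|F_0-\mu/w\|_{\rm TV}\le C\mathcal I^{1/2}$.

In $\nabla\mathcal L(\xi)$, replace the term $-\int\nabla w\,d\mu/w$ by $-\int\nabla w\,dF_0$. This changes the gradient by at most $C\mathcal I^{1/2}$. Its $\theta$, $\varphi_i$ and $\kappa_i$ components become
$$
\lambda_1\int Q\,d(F_1'-F_1),\qquad \nabla\Gamma_i(\varphi_i),\qquad 0 .
$$
By (7) and Pinsker's inequality, $\|\nabla\mathcal L(\xi)\|^2\le C\mathcal I$.

*Step 3: conclusion.* A maximiser has $\mathcal I=0$, so it is a fixed point by (7). By Lemma 2, $\hat\xi=\xi(\hat\psi)\in\mathcal B$. Step 2 then gives $\hat z=1$ and $\nabla\mathcal L(\hat\xi)=0$, and (8) gives uniqueness.

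By (1), $L(\psi)-\mathcal L(\xi)-\int\log z\,d\mu$ does not depend on $\psi$. Since $z-1-\log z\le(z-1)^2/z$,
$$
L(\hat\psi)-L(\psi)=\mathcal L(\hat\xi)-\mathcal L(\xi)+\int(z-1-\log z)\,d\mu\le C\|\xi-\hat\xi\|^2+\int\frac{(z-1)^2}z\,d\mu .
$$
By (8), (9) and Step 2, this is at most $C\mathcal I$. ∎

**Corollary 1.** *If $L(\psi^{(0)})\to L^*$, then for large $N$ the run satisfies (3) and converges to $\hat\psi$.*

*Proof.* By monotonicity and Lemma 2(c), all iterates have $\xi\in\mathcal B$ for large $N$. Lemma 3 gives (3), so the likelihood gap decays geometrically. Compactness of the superlevel sets and uniqueness of $\hat\psi$ give convergence. ∎

### A.3. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* We claim that, for some $c_0>0$ and all data close enough to the limit, every iterate with $\mathcal I<c_0$ has $\xi\in\mathcal B$. Otherwise there are convergent data and iterates with $\mathcal I\to0$ and $\xi\notin\mathcal B$.

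By Lemma 2(a), we may assume that $\varphi$ converges and $F$ converges weakly. Then $\kappa$ and $\nu$ converge too. By (7), the limits satisfy $F=\mu^*+\nu$ and $\nabla\Gamma(\varphi)=0$, and (1) gives $\nu=\kappa SF$. Lemma 1 shows that $\xi\to\xi^*$, a contradiction.

If $\mathcal I<c_0$, Lemma 3 now gives (3). If $\mathcal I\ge c_0$, then (3) follows because $L$ is bounded over the iterates. The same bound shows that the gap in $\ell$ at $t=1$ is $O(N)$. Geometric decay and convergence follow as in Corollary 1. ∎

*Proof of Theorem 3.* The units of sample $i$ with $D\ge m-1$ follow the two-attempt model, with outcome distribution proportional to $\prod_{k\le m-2}(1-\pi_{ik}^*)F_i^*$. Theorem 1 and Lemma 2(c) give $\check\nu_i\to\lambda_i^*S_i^*F_i^*$ weakly.

The concave objectives in Step 2 of the algorithm therefore converge to the complete-data population objectives. Their unique maximiser is $\vartheta^*$, so $(\check\theta,\check\varphi)\to\vartheta^*$. Lemma 2(b) and Corollary 1 now apply to the unrestricted run, and under $H_0$ to the restricted run.

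Each run satisfying (3) stops within $C\epsilon$ of its maximum, after $O\{\log(N/\epsilon)\}$ iterations. No run exceeds its maximum. Both bounds on $R_N^\dagger$ follow. ∎

### A.4. Proof of Theorem 2

For finitely supported outcomes, the data are cell frequencies. EM preserves equal weights on tied respondents. For such weights $L=\text{const}-\mathcal D$, where $\mathcal D$ is the relative entropy of the cell frequencies with respect to the fitted probabilities.

Our examples depend on auxiliary constants. We say that the data *approach the limit* when these constants tend to stated values and the relative errors of the cell frequencies tend to zero. For fixed constants, these errors tend to zero almost surely as $N\to\infty$.

**Lemma 4.** *Let $U$ be a compact neighbourhood of a parameter point $a$. Let $\mathcal D_0\ge0$ be continuous on $U$ and vanish only at $a$. Suppose that, as the data approach the limit,*

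*(i) $\mathcal D-\mathcal D_0\to0$ uniformly over the iterates in $U$;*

*(ii) $\psi\to a$ implies $\psi'\to a$.*

*Then $a$ has a neighbourhood $U_0$ such that, for data close enough to the limit, a run with an iterate in $U_0$ never afterwards leaves $U$.*

*Proof.* By (ii), there is an open neighbourhood $U_1\subsetneq U$ of $a$ that is mapped into $U$ for all data close enough to the limit. Let $4\varepsilon=\min_{U\setminus U_1}\mathcal D_0$ and $U_0=\{\psi\in U_1:\mathcal D_0<\varepsilon\}$. Take the data so close that the error in (i) is below $\varepsilon$.

By monotonicity, each later iterate that lies in $U$ has $\mathcal D_0<3\varepsilon$. It therefore lies in $U_1$, and its successor lies in $U$. ∎

*Step 1: two explanations of the same respondents.* Let $k_0=1/2$, $k_1=2$ and $\eta_y=1/6+\delta y$ for $y\in\{0,1\}$, with $\delta\ge0$ small. Define $z_{iy}>0$ by
$$
(1+z_{iy})(1+z_{iy}/k_i)=1/\eta_y .
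$$
Then $z_{00}=1$ and $z_{10}=2$. Consider the following two specifications, each with the same outcome masses in both samples.

| | Mass at $y$ | First-attempt odds | $e^{\alpha_{i1}-\alpha_{i2}}$ |
|---|---|---|---|
| A | $1/2$ | $z_{iy}$ | $1+k_i$ |
| B | $(1-\eta_y)/2$ | $z_{iy}+k_i$ | $1$ |

Under B, the remaining mass never responds. Both specifications give first-attempt mass $f_{iy}=z_{iy}/\{2(1+z_{iy})\}$ and second-attempt mass $f_{iy}/(1+k_i+z_{iy})$. For $\delta>0$, all slopes are negative. Let $a$ denote specification A.

We show that $a$ is isolated among the parameters that reproduce these respondent masses, even when the outcome masses $(p_0,p_1)$ need not sum to one. In sample $i$, such parameters form a curve indexed by $s$:
$$
e^{\alpha_{i1}-\alpha_{i2}}=1+k_i-s,\qquad \text{first-attempt odds}=z_{iy}+s,\qquad p_y=f_{iy}\Big(1+\frac1{z_{iy}+s}\Big).
$$
At $s=0$ we have $dp_y/ds=-1/\{2z_{iy}(1+z_{iy})\}$. At $\eta=1/6$, the derivative
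$$
\frac{d\log\{z(1+z)\}}{d\log(1/\eta)}=\frac{1/z+1/(1+z)}{1/(1+z)+1/(k_i+z)}
$$
equals $9/7$ for $i=0$ and $10/7$ for $i=1$. For small $\delta>0$, the two curves in the $(p_0,p_1)$-plane therefore cross transversally. So $a$ is isolated.

*Step 2: the default start finds A.* Run the restricted algorithm on these two-point population data. When $\delta=0$, the first E-step splits the nonrespondents equally between the two points, so the first iterate is exactly $a$.

As $\delta\to0$, the data and the first iterate converge to their values at $\delta=0$. Corollary 1, applied from the first iterate, shows that for small $\delta$ the run converges to the global maximiser. This is the exact fit $a$. Fix $\delta>0$ small enough for Steps 1 and 2.

*Step 3: the true model and the trap.* Let $\zeta>0$ be small and $K$ large. Define $F_0^*=F_1^*$ to have mass $(1+\zeta)(1-\eta_y)/2$ at $y=0,1$ and the remaining mass at $K$. Use the response parameters of B. Condition 1 holds, and the respondent cells at $K$ have probabilities between $e^{-c_1K}$ and $e^{-c_2K}$ for some $c_1,c_2>0$.

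Use coordinates $(\varphi,p_0,p_1)$ with $p_0+p_1\le1$. Let $\mathcal D_\zeta$ be the population divergence when units at $K$ never respond, in either the data or the fit. Choose a compact neighbourhood $U$ of $a$ on which both slopes are negative. By Step 1, we may take it inside an open set in which $a$ is the only solution of the respondent equations.

We apply Lemma 4 with $\zeta\to0$ and $K\to\infty$.

- For (i), an iterate puts mass at least $\mu(\{K\})$ at $K$. The respondent cells there thus contribute $O(Ke^{-c_2K})$ to $\mathcal D$. Also, $S_i(K)\to1$ uniformly on $U$.
- For (ii), the completed masses converge to those of $a$. On $\{\beta_i<0\}$, the concave function $\Gamma_i$ converges locally uniformly to its two-point version. The maximiser of that version is the $\varphi_i$-component of $a$, so the maximisers converge.

We also need continuity over finitely many steps. Fix $t$, and let $K\to\infty$ while the frequencies at $0$ and $1$ converge. Then the $t$th default iterate, restricted or unrestricted, converges to the corresponding two-point iterate. It puts mass $O(e^{-c_2K})$ at $K$.

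This follows by induction. The $\kappa_i$ stay bounded, so each step multiplies the bound on the mass at $K$ by a constant. That point therefore adds $O(Ke^{-c_2K})$, locally uniformly, to each concave M-step objective. It adds the same order to $\mathcal D$, so the divergences converge as well.

By Step 2, the restricted default run therefore enters $U_0$ and remains in $U$, once the data are close enough to the limit.

*Step 4: the likelihood gap.* Fix a sufficiently small $\zeta>0$. Then $d=\min_U\mathcal D_\zeta>0$. Indeed, a zero $(\varphi,p)$ would make $(\varphi,p/(1+\zeta))$ reproduce the respondent masses of Step 1. That point would equal $a$, giving $p_0+p_1=1+\zeta$, which is infeasible.

For large $K$ and small relative errors, every restricted iterate in $U$ thus has $\mathcal D>2d/3$. By monotonicity, so does every earlier iterate.

Now run the unrestricted algorithm on the two-point data for this $\zeta$. On $\{0,1\}$ the DRM is saturated, so the run splits into two one-sample runs. Each sample has an exact one-sample fit, because the equation
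$$
(1+\zeta)\sum_{y=0,1}f_{iy}\Big(1+\frac1{1+k_i+z_{iy}-c}\Big)=1
$$
has a root $c=e^{\alpha_{i1}-\alpha_{i2}}>0$ below its first pole. Its left side increases from the response rate at $c=0$ to infinity at that pole.

Theorem 1, applied to a constant data sequence, shows that the divergence of this run tends to zero. Let $t_1$ be the first step at which it is below $d/3$. Every step up to $t_1$ strictly decreases it.

Fix $K$ large. By the continuity in Step 3, almost surely for large $N$, the sample run increases $\ell$ by order $N$ at each of these steps. It therefore does not stop before reaching $\mathcal D<d/3$. Hence $R_N^{\rm def}\ge2Nd/3$, which proves (b).

For (a), the two models are smooth nested multinomial models whose dimensions differ by one, and the true point is interior. Their maximisers are consistent by Lemma 2. If all cell probabilities have zero derivative in some direction, the two equations for $v_i$ in Step 1 of Lemma 3 hold. Hence $\dot\vartheta=0$, and then $\dot F_0=0$. The information is therefore nonsingular, and the classical Wilks theorem applies. ∎

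### A.5. Proof of Proposition 1

(a) Write $s=\operatorname{expit}$. The functions
$$
1,\quad y,\quad s(y),\quad ys(y),\quad s(2y),\quad ys(2y)
$$
are linearly independent, since they have different orders as $y\to-\infty$. Choose a finite set, with points of both signs, on which they remain independent. Give it positive weights $F^*$ with $\int e^y\,dF^*=1$, and let $F_0^*=F_1^*=F^*$. Take first-attempt probabilities $s(2y)$ in sample 0 and $s(y)$ in sample 1. Let $\alpha_{02}^*,\alpha_{12}^*\to-\infty$, and use $e^{\alpha_{i2}}\ge0$ as coordinates.

Let $a$ differ from the limiting true parameter only in having $\theta=(0,1)^\top$ and $\pi_{11}(y)=s(-y)$. Since $e^ys(-y)=s(y)$, it fits the limiting data exactly. It is an isolated exact fit, because the independence above makes the differential of $\log(g_1\pi_{11}/\pi_{01})$ injective.

For an iterate with bounded slopes, the score equation for $\alpha_{i2}$ shows that $e^{\alpha_{i2}}$ has the order of the mass of $\mu_{i2}$. The second-attempt terms in $\mathcal D$ and in the scores therefore vanish in the limit. This gives (i) of Lemma 4. When $\psi\to a$, the completed first-attempt objective is coercive and keeps the updated slopes bounded, so (ii) follows too. Runs started near $a$ thus keep $\theta$ near $(0,1)^\top$.

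(b) For $y\in\{3,4,5,6\}$, let $r(y)=(\log(y-2),\log(y-1))^\top$. Add a fifth point with $r=(-K,-K)^\top$, and let $K\to\infty$. The true model has $\alpha_1=\alpha_2=0$ and $\beta=(0,1)^\top$. It puts mass $y(y-2)/\{4(y-1)^2\}$ at each of the first four points and the rest at the fifth.

Let $a$ have $\alpha_1=0$, $\alpha_2=-\log2$, $\beta=(1,0)^\top$, and mass $1/4$ at each of the first four points. It fits the limiting data exactly.

Any exact fit, with $c=e^{\alpha_1-\alpha_2}$, makes
$$
\log(y-c)-\alpha_1-\beta_1\log(y-2)-\beta_2\log(y-1)
$$
vanish at four points. Its derivative has a numerator of degree at most two, so by Rolle's theorem the function vanishes identically. For $c$ near $2$, this forces the fit to be $a$.

Conditions (i) and (ii) hold as in Step 3 of Section A.4, with the region $\beta_1+\beta_2>0$ in place of negative slopes. Lemma 4 completes the proof. ∎
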